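\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=27mm]{geometry}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\proofbox}{\hspace{\fill}{$\Box$}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent Proof.}{\proofbox\medskip}

\begin{document}

\title{\bf Steklov Convexification of Every Multivariate Polynomial\\ That Is Bounded Below}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\sf The Steklov function of $f$ is the mean of $f$ over a moving cube. Burachik and Kaya proved that a large cube convexifies a quartic polynomial on a given ball, provided that the Laplacian of the polynomial has a positive definite Hessian. We remove both this hypothesis and the restriction on the degree. We show that every polynomial that is bounded below has, in suitable linear coordinates, a Steklov function that is convex on the given ball. Convexity holds on a fixed fraction of the window, and the cube may be replaced by any probability density with finite moments. For quartic polynomials, one choice of coordinates serves for all balls; it is found from a linear matrix inequality and comes with a formula for the window size. One choice also suffices for normal polynomials of any degree. Finally, we give examples showing that the change of coordinates is necessary and that, already in degree six, it must depend on the ball.}
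\end{abstract}

\section{Introduction}

A common approach to the global minimization of a polynomial $f:\dR^n\to\dR$ is to average $f$ until it becomes convex, minimize the average, and follow the minimizer while the averaging is undone. The approach can start only if some average of $f$ is convex in the region of interest. This paper is concerned with the existence of such an average.

In \cite{ABK}, Ar{\i}kan, Burachik and Kaya use the {\em Steklov function} $\mu_f(x,t)$, the mean of $f$ over $x+[-t,t]^n$, with $n=1$. They prove that it is convex for large $t$ for a class of functions that includes the monic polynomials of even degree. Wang \cite{Wang} studies the corresponding univariate method with the heat kernel.

In \cite{BK}, Burachik and Kaya consider quartic polynomials in $n$ variables, for which $C:=\nabla^2\Delta f$ is a constant matrix. Their convexification theorem \cite[Theorem 2]{BK} says that, if $C\succ0$, then for each $L>0$ the function $\mu_f(\cdot,t)$ is convex on the ball $B[0,L]$ for all $t$ beyond an explicit $t_0$. They also give a sufficient condition for singular $C\succeq0$, and they observe that large cubes fail when $C$ has a negative eigenvalue. The latter can happen even if $f$ is {\em normal}, that is, if its leading form is positive away from the origin (see Example~\ref{ex1}).

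For isotropic Gaussian averages, convexity on every ball for large variance is studied by Mobahi \cite{Mobahi} under the name {\em asymptotic convexity}. Example~\ref{ex1} lacks this property as well. Other convexification results change $f$ in a different way: Kurdyka and Spodzieja \cite{KS} multiply a positive polynomial by $(1+|x|^2)^N$, while Yi, Pan, Shi and Qu \cite{Yi} smooth $e^{-f/\lambda}$ and take a logarithm. To our knowledge, no earlier theorem on averages of $f$ itself covers all coercive multivariate polynomials, even in degree four.

In the present paper we allow a linear change of coordinates, so that the window becomes a parallelepiped. Our main result, Theorem~\ref{main}, is that {\em every polynomial that is bounded below, of any degree, is then convexified on any given ball}. Thus the only remaining hypothesis is one without which the minimization problem has no solution. Theorems~\ref{quartic} and~\ref{normal} show that, for quartic and for normal polynomials, the shape of the window can be fixed once and for all.

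The main difficulty comes from the real zeros of the leading form, and we use two ideas from other areas to deal with it. Lemma~\ref{ext} is a version, for real polynomials and expanding windows, of the passage from a degenerate limit of tensors to a concise one; see Jagie{\l}{\l}a and Jelisiejew \cite{JJ} and Chang, Gesmundo and Zuiddam \cite{CGZ}. Functions that are subharmonic along a family of planes, and barriers that are singular along small sets, are familiar from the work of Harvey and Lawson \cite{HL1,HL2}. We prove all the statements of these kinds that we need.

The paper is arranged as follows. Section~\ref{sec:conv} contains the main theorem and the lemmas leading to it. Section~\ref{sec:fixed} treats windows of fixed shape and gives counterexamples to stronger statements. Section~\ref{sec:concl} lists some remaining questions.

\section{Steklov Convexification in Arbitrary Degree}
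\label{sec:conv}

\begin{definition}\rm
A {\em kernel} is a probability measure $\kappa$ on $\dR^n$ with a density and with finite moments of all orders. For an invertible matrix $A$, the {\em Steklov function of $f$ with window $A$} is
\[
\mu_f^A(x,t):=\int f(x+tAu)\,d\kappa(u),\qquad x\in\dR^n,\ t>0 .
\]
\end{definition}

\begin{remark}\rm
The case of main interest is the uniform measure on $[-1,1]^n$. Then $\mu_f^I=\mu_f$ and $\mu_f^A(x,t)=\mu_{f\circ A}(A^{-1}x,t)$. So $\mu_f^A$ is the function studied in \cite{BK}, computed in other linear coordinates.
\proofbox
\end{remark}

We write $|\cdot|$ for the Euclidean norm, $B[0,L]$ for the closed ball of radius $L$ about $0$, and $\partial_v$ for the derivative along $v$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. For a polynomial $p$, let $N(p):=\{v:\partial_vp\equiv0\}$. We call $p$ {\em concise} if $N(p)=\{0\}$. Coercive polynomials are concise.

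Fix $d\ge2$, and let $\cP$ be the space of real polynomials of degree at most $d$ in $u\in\dR^n$. We give $\cP$ the Fischer inner product, for which the monomials are orthogonal and $\|u_1^{j_1}\cdots u_n^{j_n}\|^2=j_1!\cdots j_n!$. It is invariant under orthogonal changes of variables. Put
\[
H(p):=\int\nabla^2p(u)\,d\kappa(u).
\]
Most of the work goes into finding an $A$ with $H(f\circ A)\succ0$, which gives convexity near the origin. A compactness argument then gives convexity on large balls.

\subsection{Limits under expanding windows}

Let $f\in\cP$ be concise and bounded below. Define $X_f\subset\cP$ to be the set of all limits
\[
\lim_{\nu\to\infty}c_\nu\,f\circ A_\nu,\qquad\mbox{where } c_\nu>0,\quad c_\nu\to0,\quad A_\nu \mbox{ is invertible},\quad A_\nu^{-1}\to0 .
\]
This set is closed and contains $0$. Each $p\in X_f$ satisfies $p\ge0$ and $p(0)=0$. If $p\in X_f$, then $p\circ A\in X_f$ for every invertible $A$, and so, by closedness, for every $n\times n$ matrix $A$.

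Given $0\le k<n$, we write $u=(y,z)\in\dR^k\times\dR^m$, where $m=n-k$.

\begin{definition}\rm
Let $a\in\cP$ depend only on $y$ and be concise on $\dR^k$. An {\em extension} of $a$ is a polynomial $a^+=a(y)+\sum_{j\ge1}z_1^j\,b_j(y)$ in $\cP$ such that
\begin{equation}\label{extcond}
\|a^+-a\|=1\qquad\mbox{and}\qquad\langle b_1,\partial_ia\rangle=0,\quad i=1,\ldots,k .
\end{equation}
\end{definition}

An extension is concise on $\dR^{k+1}$. Indeed, suppose that $\partial_{(v,s)}a^+\equiv0$. Setting $z_1=0$ gives $\partial_va+sb_1=0$. By orthogonality $\partial_va=0$, so $v=0$. Then $s=0$, because $a^+$ depends on $z_1$.

\begin{lemma}[Extension]\label{ext}
If $a\in X_f$ depends only on $y$ and is concise on $\dR^k$, then $a$ has an extension in $X_f$.
\end{lemma}
\begin{proof}
Let $p_\nu=c_\nu f\circ A_\nu\to a$ as in the definition of $X_f$, and put $a_\nu(y):=p_\nu(y,0)$. The polynomials $\partial_ia_\nu$, $i\le k$, converge to the linearly independent polynomials $\partial_ia$, and $\partial_{z_j}p_\nu\to0$. Hence, for large $\nu$, there are $k\times m$ matrices $D_\nu\to0$ such that
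\[
r_\nu(y,z):=p_\nu(y+D_\nu z,z)-a_\nu(y)
\]
satisfies $\langle\partial_{z_j}r_\nu(\cdot,0),\partial_ia_\nu\rangle=0$ for all $i,j$. We have $r_\nu(y,0)=0$ and $r_\nu\to0$. Also $r_\nu\ne0$, since $p_\nu$ is concise. So there are $s_\nu\to\infty$ with $\|r_\nu(y,s_\nu z)\|=1$. Along a subsequence, $r_\nu(y,s_\nu z)$ converges to some $r\ne0$ with $r(y,0)=0$ and $\langle\partial_{z_j}r(\cdot,0),\partial_ia\rangle=0$.

The maps $(y,z)\mapsto(y+s_\nu D_\nu z,s_\nu z)$ have the uniformly bounded inverses $(y,z)\mapsto(y-D_\nu z,z/s_\nu)$. Therefore $a+r\in X_f$. Choose $e\in\dR^m$ with $r(y,z_1e)\not\equiv0$, and scale $e$ so that this polynomial has norm one. Then $a(y)+r(y,z_1e)$ is an extension of $a$ in $X_f$.
\end{proof}

\subsection{Two barrier functions}

In this subsection $n\ge2$. Let $J\subset\cP$ be the subspace of multiples of $|u|^2$. We shall use two elementary facts.
\begin{itemize}
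\item[(J1)] A multiple of $|u|^2$ that has degree at most one in some variable is zero.
\item[(J2)] If $u_iq\in J$, then $q\in J$.
\end{itemize}
Let $\cH:=J^\perp$, and let $\pi:\cP\to\cH$ be the orthogonal projection. It commutes with rotations and does not raise degrees. Let $\cH'$ consist of the elements of $\cH$ of degree at most $d-1$. For $h\in\cH$, let $\sigma(h)$ be the dimension of the stabilizer $\{\gamma\in SO(n):h\circ\gamma=h\}$.

For a smooth function $\phi$ of an $n\times n$ matrix and $v\in\dR^n$, and for a smooth function $\Theta$ on an open subset of $\cH$ and $q\in\cH'$, define
\[
\cL_v\phi(A):=\sum_{i=1}^n\frac{d^2}{ds^2}\Big|_{s=0}\phi(A+s\,ve_i^T),\qquad
\cD_q\Theta(h):=\sum_{i=1}^n\Theta''(h)\big[\pi(u_iq),\pi(u_iq)\big].
\]
These are quadratic forms in $v$ and in $q$, respectively, and do not depend on the orthonormal basis $e_1,\ldots,e_n$. Define also the linear functional
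\[
F(p):=\int\frac{p(u)-p(0)-\nabla p(0)^Tu}{|u|^2}\,d\kappa(u),\qquad p\in\cP .
\]
For $g\in\cP$, the first two derivatives of $g\circ(A+s\,ve_i^T)$ at $s=0$ are $u_i\,(\partial_vg)(Au)$ and $u_i^2\,(\partial_v^2g)(Au)$. The second derivatives add up to $|u|^2(\partial_v^2g)(Au)$, which lies in $J$. By the chain rule,
\begin{eqnarray}
\cL_v\big[F(g\circ A)\big]&=&\int(\partial_v^2g)(Au)\,d\kappa(u),\label{LF}\\
\cL_v\big[\Theta(\pi(g\circ A))\big]&=&\cD_q\Theta\big(\pi(g\circ A)\big),\qquad\mbox{with } q=\pi\big((\partial_vg)\circ A\big).\label{LT}
\end{eqnarray}
In view of \eqref{LF}, the averaged Hessian is positive definite at any local minimizer of $F(g\circ A)-\phi(A)$ at which $\cL_v\phi>0$ for all $v\ne0$. Minimizing sequences may, however, approach polynomials that are not concise. The next two lemmas provide functions that push them away.

\begin{lemma}\label{bar1}
There is a polynomial function $\Gamma\ge0$ on $\cP$ that is positive exactly at the concise polynomials, and such that $\cL_v[\Gamma(g\circ A)]>0$ at $A=I$ whenever $g$ is concise and $v\ne0$.
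\end{lemma}
\begin{proof}
The vector $\omega(g):=\partial_1g\wedge\cdots\wedge\partial_ng\in\Lambda^n\cP$ is nonzero exactly when $g$ is concise. We have $\omega(g\circ A)=\tau(A)\,\omega(g)$, where
\[
\tau(A)(q_1\wedge\cdots\wedge q_n):=\det A\ (q_1\circ A)\wedge\cdots\wedge(q_n\circ A).
\]
For unit vectors $v\in\dR^n$ and $\omega\in\Lambda^n\cP$, put $\varphi(\ell):=\log\|\tau(I+v\ell^T)\omega\|^2$ for $\ell$ near $0\in\dR^n$. By compactness, there is an integer $K\ge1$, independent of $v$ and $\omega$, with $|\Delta\varphi(0)|\le K$.

In orthonormal coordinates with $e_1=v$, composition with $I+svv^T$ multiplies each monomial by a nonnegative power of $1+s$. Hence $\varphi(sv)\ge2\log(1+s)$ for $s\ge0$. Since $\varphi(0)=0$, we get $|\nabla\varphi(0)|\ge2$. Therefore $\Delta e^{K\varphi}(0)\ge4K^2-K^2>0$, and we can take $\Gamma(g):=\|\omega(g)\|^{2K}$.
\end{proof}

\begin{lemma}\label{bar2}
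Let $m=n-k\ge2$. Let $a_0\in\cP$ depend only on $y$ and be concise on $\dR^k$, and put $h_0:=\pi a_0$. There are a neighbourhood $V$ of $h_0$ in $\cH$, a constant $K$, and a continuous function $\beta:V\to[0,\infty)$, smooth where it is positive, with the following properties.
\begin{itemize}
\item[(a)] If $\beta(h)>0$, then $\cD_q\beta(h)\ge-K\|q\|^2$ for all $q\in\cH'$.
\item[(b)] If $\beta(h)>0$, then $\sigma(h)<\sigma(h_0)$.
\item[(c)] If $a^+$ is an extension of $a_0$ and $p_s:=a^+(y,sz_1)$, then $\beta(\pi p_s)/\|p_s-a_0\|\to\infty$ as $s\downarrow0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $W:={\rm span}\{\partial_1a_0,\ldots,\partial_ka_0\}$. Consider the map $(a,D)\mapsto\pi\big(a(y+Dz)\big)$, where $a\in\cP$ depends only on $y$ and $D\in\dR^{k\times m}$. Its differential at $(a_0,0)$ is
\[
(\dot a,\dot D)\mapsto\pi\big(\dot a(y)+\nabla a_0(y)^T\dot Dz\big),
\]
which is injective by (J1) and the conciseness of $a_0$. So the map embeds a neighbourhood of $(a_0,0)$ onto a submanifold $T\subset\cH$, whose tangent space at $h_0$ is
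\[
T_0=\Big\{\pi\Big(a(y)+\sum_{j=1}^mz_jw_j(y)\Big):\ \deg a\le d,\ w_j\in W\Big\}.
\]
A $k\times n$ matrix $M$ near $[I\ \,0]$ factors as $M_1[I\ \,D]$, with $M_1$ near $I$ and $D$ near $0$. Hence
\begin{equation}\label{inT}
\pi(a\circ M)\in T\qquad\mbox{for $a$ near $a_0$ and $M$ near $[I\ \,0]$.}
\end{equation}
Choose a neighbourhood $V$ of $h_0$ and a smooth submersion $R$ from $V$ to a Euclidean space with $R^{-1}(0)=T\cap V$. Then $\ker R'(h_0)=T_0$. We shall take $\beta:=|R|^\alpha$ for a suitable $\alpha\in(0,1)$, shrinking $V$ as needed.

We first claim that, for a nonzero linear form $\ell(z)$ and a polynomial $q$ of degree at most $d-1$,
\begin{equation}\label{normaldir}
\pi(\ell q)\in T_0\quad\Longrightarrow\quad\pi q\in\pi W .
\end{equation}
After rotating $z$ and scaling $\ell$, we may take $\ell=z_1$. Suppose that $z_1q-a-\sum_jz_jw_j\in J$. Set $z_1=0$ and apply (J1) in the remaining variables, one of which is $z_2$. This gives $a=0$ and $w_j=0$ for $j\ge2$. So $z_1(q-w_1)\in J$, and (J2) proves the claim.

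\smallskip\noindent
(a) Let $P(h,q)$ be the matrix with columns $R'(h)[\pi(u_iq)]$, $i=1,\ldots,n$. Where $\rho:=|R(h)|>0$, differentiation gives
\begin{equation}\label{Dbeta}
\cD_q\beta(h)=\alpha\rho^{\alpha-2}\Big(\|P(h,q)\|_F^2-(2-\alpha)\frac{|P(h,q)^TR(h)|^2}{\rho^2}+R(h)^T\cD_qR(h)\Big),
\end{equation}
with $\cD_q$ applied to each component of $R$. Let $E$ be the orthogonal complement of $\pi W$ in $\cH'$. For $0\ne q\in E$, the matrix $P(h_0,q)$ has rank at least $m\ge2$ by \eqref{normaldir}. So its Frobenius norm exceeds its operator norm. By compactness of the unit sphere of $E$, there are $\alpha\in(0,1)$ and $c>0$ such that, after shrinking $V$,
\begin{equation}\label{gap}
\|P(h,q)\|_F^2-(2-\alpha)\|P(h,q)\|_{\rm op}^2\ge c\|q\|^2,\qquad h\in V,\ q\in E .
\end{equation}

Now let $h$ be near $h_0$ with $\rho>0$, and let $q\in\cH'$ have norm one. The implied constants below do not depend on $h$ or $q$. As $R$ is a submersion, there is $h'\in T$ with $\|h-h'\|=O(\rho)$. Write $h'=\pi p$, where $p=a(y+Dz)$ and $(a,D)$ is near $(a_0,0)$. The vectors $\pi\partial_ip$, $i\le k$, are close to the vectors $\pi\partial_ia_0$, which form a basis of $\pi W$ by (J1). Hence
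\[
q=q'+q'',\qquad q'=\pi\partial_vp\ \mbox{ for some } v,\qquad q''\in E,\qquad\|q'\|+\|q''\|=O(1).
\]
By \eqref{inT}, $R(\pi(p\circ A))=0$ for all $A$ near $I$. Differentiating once gives $P(h',q')=0$, and \eqref{LT} gives $\cD_{q'}R(h')=0$. Since $P$ is linear and $\cD_qR$ is quadratic in $q$, it follows that
\[
P(h,q)=P(h,q'')+O(\rho),\qquad\cD_qR(h)=O(\|q''\|+\rho).
\]
Inserting these in \eqref{Dbeta}, using \eqref{gap} and completing the square, we obtain
\[
\cD_q\beta(h)\ge\alpha\rho^{\alpha-2}\Big(c\|q''\|^2-O\big(\rho\|q''\|+\rho^2\big)\Big)\ge-O(\rho^\alpha).
\]
This proves (a).

\smallskip\noindent
(b) The $SO(n)$-orbit of $h_0$ is a compact submanifold of $\cH$, so each $h$ near $h_0$ has a unique nearest point on it. The map from $SO(n)$ onto the orbit is open. Hence there is a rotation $\gamma$, tending to $I$ as $h\to h_0$, such that the point of the orbit nearest to $h\circ\gamma$ is $h_0$. By uniqueness, every rotation that fixes $h\circ\gamma$ fixes $h_0$.

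Suppose that $\sigma(h)\ge\sigma(h_0)$. Then the stabilizers of $h\circ\gamma$ and $h_0$ have the same identity component. This component contains the group $SO(m)$ acting on $z$, so $h\circ\gamma$ is a polynomial in $y$ and $|z|^2$. Replacing $|z|^2$ by $-|y|^2$ changes it by an element of $J$. Thus $h\circ\gamma=\pi a$ for some $a\in\cP$ depending only on $y$. By (J1), $\pi$ is injective on such polynomials, so $a$ is near $a_0$. Now \eqref{inT} gives $h=\pi(a\circ\gamma^{-1})\in T$, that is, $\beta(h)=0$.

\smallskip\noindent
(c) Let $j$ be the least index with $b_j\ne0$ in the extension, so that $p_s-a_0=s^jz_1^jb_j+O(s^{j+1})$. The polynomial $q:=z_1^{j-1}b_j$ is not in $W$: for $j=1$ this follows from \eqref{extcond}, and for $j\ge2$ it depends on $z_1$. As $q$ does not involve $z_2$, (J1) gives $\pi q\notin\pi W$. By \eqref{normaldir}, $\pi(z_1^jb_j)\notin T_0$. Hence $\beta(\pi p_s)$ is of exact order $s^{\alpha j}$, while $\|p_s-a_0\|$ is of order $s^j$.
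\end{proof}

\subsection{The convexification theorem}

\begin{proposition}[Convexity at the Origin]\label{origin}
If $f\in\cP$ is concise and bounded below, then $H(f\circ A)\succ0$ for some invertible matrix $A$.
\end{proposition}
\begin{proof}
If $n=1$, then $f$ has even degree at least two and a positive leading coefficient, so any large $A$ will do. Let $n\ge2$ and $X:=X_f$. Since $H$ is linear, it is enough to find $p\in X$ with $H(p)\succ0$.

If $p\ne0$ is nonnegative and $p(0)=0$, then $\nabla p(0)=0$ and $F(p)>0$. By compactness, there is $c_0>0$ with
\begin{equation}\label{proper}
F(p)\ge c_0\|p\|,\qquad p\in X .
\end{equation}
Call $h_0\in\cH$ a {\em contact point} if there is a smooth function $\Theta$ on a neighbourhood $U$ of $h_0$ such that
\begin{itemize}
\item[(i)] $\cD_q\Theta(h_0)>0$ for all nonzero $q\in\cH'$;
\item[(ii)] $\Psi:=F-\Theta\circ\pi$ is nonnegative on $X\cap\pi^{-1}(U)$, and vanishes at some $p\in X$ with $\pi p=h_0$.
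\end{itemize}
By (J2) and \eqref{proper}, $0$ is a contact point, with $\Theta(h)=\|h\|^2$. Choose a contact point $h_0$ for which $\sigma(h_0)$ is least. Subtract $\|h-h_0\|^4$ from $\Theta$, and take $U$ to be a closed ball about $h_0$ of small radius $r$. Then, for some $c_1>0$,
\begin{equation}\label{strict}
\Psi(p)\ge\|\pi p-h_0\|^4\ \mbox{ on } X\cap\pi^{-1}(U),\qquad\cD_q\Theta\ge c_1\|q\|^2\ \mbox{ on } U .
\end{equation}
Put $\eta:=r^4/2$ and
\[
Y:=\{p\in X\cap\pi^{-1}(U):\Psi(p)\le\eta\},\qquad Z:=\{p\in Y:\Psi(p)=0\}.
\]
The set $Y$ is compact by \eqref{proper}, and $\pi(Y)$ lies in the interior of $U$. The set $Z$ is nonempty, $\pi(Z)=\{h_0\}$, and $Z$ does not change when $r$ is decreased. We distinguish three cases.

\smallskip\noindent
{\em Case 1: $Z$ contains a concise polynomial.} Take $\Gamma$ from Lemma~\ref{bar1} and $\varepsilon>0$ with $\varepsilon\max_Y\Gamma<\eta$. Let $g$ minimize $\Psi-\varepsilon\Gamma$ over $Y$. The minimum is negative, so $g$ is concise and $\Psi(g)<\eta$. Hence $g\circ A\in Y$ for $A$ near $I$, and $I$ is a local minimizer of $(\Psi-\varepsilon\Gamma)(g\circ A)$. By \eqref{LF}, \eqref{LT} and \eqref{strict}, for $v\ne0$,
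\[
v^TH(g)v\ \ge\ \varepsilon\,\cL_v[\Gamma(g\circ A)]\big|_{A=I}\ >\ 0 ,
\]
as required.

\smallskip\noindent
{\em Case 2: some $a_0\in Z$ has $\dim N(a_0)\ge2$.} We show that this cannot occur. Choose orthonormal coordinates $(y,z)$ in which $N(a_0)$ is the $z$-space. Take $V$, $K$ and $\beta$ from Lemma~\ref{bar2}, and decrease $r$ so that $U\subset V$. Choose $\varepsilon>0$ with $\varepsilon K<c_1$ and $\varepsilon\max_U\beta<\eta$.

By Lemma~\ref{ext}, $a_0$ has an extension in $X$, and the corresponding polynomials $p_s$ lie in $X$. Since $\Psi(p_s)=O(\|p_s-a_0\|)$, Lemma~\ref{bar2}(c) shows that $\Psi-\varepsilon\beta\circ\pi$ takes negative values on $X\cap\pi^{-1}(U)$. On this set it is positive outside $Y$. So it attains a negative minimum over $X\cap\pi^{-1}(U)$ at some $p_1\in Y$.

The point $h_1:=\pi p_1$ is interior to $U$, and $\beta(h_1)>0$. By Lemma~\ref{bar2}(a) and \eqref{strict}, $h_1$ is a contact point, with the function $\Theta+\varepsilon\beta$ plus a constant. But $\sigma(h_1)<\sigma(h_0)$ by Lemma~\ref{bar2}(b), which contradicts the choice of $h_0$.

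\smallskip\noindent
{\em Case 3: $\dim N(p)=1$ for all $p\in Z$.} Take $a_0\in Z$, and orthonormal coordinates in which $e_n$ spans $N(a_0)$. Let $g\in X$ be an extension of $a_0$. Then $g$ is concise, and $g\circ A_0=a_0$ for $A_0:={\rm diag}(1,\ldots,1,0)$. For $A$ near $A_0$, put
\[
\psi(A):=\Psi(g\circ A)\ge0,\qquad\chi(A):=(\det A)^2+\|\pi(g\circ A)-h_0\|^2 .
\]
If $\psi(A)=0$, then $g\circ A\in Z$. In that case $g\circ A$ is not concise, so $A$ is singular and $\chi(A)=0$. Moreover,
\[
\cL_v\chi(A_0)=2v_n^2+2\sum_{i=1}^n\big\|\pi\big(u_i\,(\partial_vg)(A_0u)\big)\big\|^2 .
\]
This is positive for $v\ne0$. Indeed, if $v_n=0$, then $(\partial_vg)\circ A_0=\partial_va_0\ne0$, and $u_n\partial_va_0\notin J$ by (J1). So, for a large constant $K$, the function $\phi(A):=K\chi(A)-\|A-A_0\|_F^2$ satisfies $\cL_v\phi>0$ for all $v\ne0$ on a small closed ball $\Omega$ about $A_0$.

On the compact set $\partial\Omega\cap\{\phi\ge0\}$ we have $\chi>0$, and hence $\psi>0$. Thus $\psi-\varepsilon\phi>0$ on $\partial\Omega$ for small $\varepsilon>0$. As $\psi-\varepsilon\phi$ vanishes at $A_0$, it has a minimizer $A_1$ in the interior of $\Omega$. By \eqref{LF}, \eqref{LT} and \eqref{strict},
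\[
\int(\partial_v^2g)(A_1u)\,d\kappa(u)\ \ge\ \cL_v\psi(A_1)\ \ge\ \varepsilon\,\cL_v\phi(A_1)\ >\ 0,\qquad v\ne0 .
\]
By continuity, $\int(\nabla^2g)(A_2u)\,d\kappa(u)\succ0$ for some invertible $A_2$ near $A_1$. Then $g\circ A_2\in X$ and $H(g\circ A_2)\succ0$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Steklov Convexification in Arbitrary Degree]\label{main}
For every $n$, $d$ and kernel $\kappa$ there is $\delta\in(0,1)$ with the following property. Let $f:\dR^n\to\dR$ be a polynomial of degree at most $d$ that is bounded below, and let $L>0$. Then there is an invertible matrix $A$ such that
\begin{itemize}
\item[(a)] the ellipsoid ${\cal E}:=\{A\xi:|\xi|\le\delta\}$ contains $B[0,L]$;
\item[(b)] $\mu_f^A(\cdot,t)$ is convex on $\cal E$ for all $t\in[1-\delta,1+\delta]$.
\end{itemize}
For these $t$ and all $x\in{\cal E}$, the Hessian $\nabla_{xx}\mu_f^A(x,t)$ is positive definite on $N(f)^\perp$. In particular, $\mu_f^A(\cdot,t)$ is strongly convex on $B[0,L]$ if $f$ is coercive.
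\end{theorem}
\begin{proof}
For $g\in\cP$ put $g_k(u):=g(u_1,\ldots,u_k,0,\ldots,0)$. Let $\cal C$ be the set of nonnegative $g\in\cP$ with $g(0)=0$ such that $a=g_k$ and $a^+=g_{k+1}$ satisfy \eqref{extcond} for $k=0,\ldots,n-1$. These conditions are closed and imply $\|g\|\le n$, so $\cal C$ is compact. By induction on $k$, each $g_k$ is concise on $\dR^k$. So every $g\in\cal C$ is concise.

By Proposition~\ref{origin} and continuity, for each $g\in\cal C$ there are an invertible matrix $M$, an open neighbourhood $\cal O$ of $g$ in $\cP$, and $\delta_g\in(0,1)$, such that
\begin{equation}\label{open}
\int\nabla^2(p\circ M)(\xi+tu)\,d\kappa(u)\succ0\qquad\mbox{for } p\in{\cal O},\ |\xi|\le\delta_g,\ |t-1|\le\delta_g .
\end{equation}
Cover $\cal C$ by finitely many of these neighbourhoods, and let $\delta$ be the least of the corresponding $\delta_g$.

Suppose first that $f$ is concise. Starting from $0\in X_f$ and applying Lemma~\ref{ext} $n$ times, we find an element $\lim c_\nu f\circ A_\nu$ of $X_f\cap\cal C$. It lies in some member $\cal O$ of the cover, with matrix $M$. Put $A:=A_\nu M$, with $\nu$ so large that $c_\nu f\circ A_\nu\in\cal O$ and $\|A^{-1}\|_{\rm op}\le\delta/L$. Then (a) holds. Since
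\[
c_\nu\,A^T\,\nabla_{xx}\mu_f^A(A\xi,t)\,A=\int\nabla^2(c_\nu f\circ A)(\xi+tu)\,d\kappa(u),
\]
the other assertions follow from \eqref{open}.

In general, let $\Pi$ be the orthogonal projection onto $N(f)$, and put $\tilde f(x):=f(x)+|\Pi x|^2$. If $\partial_v\tilde f\equiv0$, then differentiating along $\Pi v$ gives $\Pi v=0$; it follows that $v\in N(f)$, and so $v=0$. Hence the first case applies to $\tilde f$. Now $\nabla_{xx}\mu_{\tilde f}^A=\nabla_{xx}\mu_f^A+2\Pi$, and $\nabla_{xx}\mu_f^A$ annihilates $N(f)$. So the matrix $A$ obtained for $\tilde f$ also serves for $f$.
\end{proof}

\section{Windows of Fixed Shape}
\label{sec:fixed}

The proof of Theorem~\ref{main} is not constructive, and the matrix $A$ depends on $L$. We now give two classes of polynomials for which one $A$ works for every $L$ and all large $t$. Throughout this section, $\kappa$ is the uniform measure on $[-1,1]^n$, $S:=AA^T$, and $f_j$ is the homogeneous part of $f$ of degree $j$.

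\subsection{Quartic polynomials}

Let $f$ have degree four. Put $\Delta_S:=\sum_{i,j}S_{ij}\partial_i\partial_j$ and $C(S):=\nabla^2\Delta_Sf_4$. The matrix $C(S)$ is constant and depends linearly on $S$, and $C(I)$ is the matrix $C$ of \cite{BK}. The vector $Au$ is symmetrically distributed with covariance $S/3$. So Taylor's formula gives, as in \cite[Theorem 1]{BK},
\begin{equation}\label{quarticmu}
\mu_f^A(x,t)=f(x)+\frac{t^2}{6}\Delta_Sf(x)+{\rm const}\cdot t^4,\qquad
\nabla_{xx}\mu_f^A(x,t)=\nabla^2f(x)+\frac{t^2}{6}\,C(S).
\end{equation}

\begin{lemma}\label{lmi}
If $f_4\ge0$, then the linear matrix inequalities
\begin{equation}\label{LMI}
S\succ0,\qquad C(S)\succ0\ \mbox{ on } N(f_4)^\perp
\end{equation}
have a solution.
\end{lemma}
\begin{proof}
By restricting $f_4$ to $N(f_4)^\perp$, we may assume that $N(f_4)=\{0\}$. The map $C$ is self-adjoint on symmetric matrices, because ${\rm tr}(C(S)Y)=\Delta_Y\Delta_Sf_4$. Suppose that \eqref{LMI} has no solution. Separating the subspace $\{(S,C(S))\}$ from the open cone of pairs of positive definite matrices, we obtain $Y\succeq0$, $Y\ne0$, with $C(Y)\preceq0$.

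Let $\xi$ be a centred Gaussian vector with covariance $Y$. Then
\[
\mathbb{E}f_4(\xi)=\tfrac18\,{\rm tr}(C(Y)Y)\le0,\qquad\mathbb{E}\,\nabla^2f_4(\xi)=\tfrac12\,C(Y)\preceq0 .
\]
The first inequality shows that $f_4(v)=0$ for all $v$ in the range of $Y$. These points minimize $f_4$, so $\nabla f_4(v)=0$ and $\nabla^2f_4(v)\succeq0$. The second inequality then gives $\nabla^2f_4(v)=0$. Consequently, the coefficients of $s^4$, $s^3$ and $s^2$ in $f_4(x+sv)$ vanish. A nonnegative affine function of $s$ is constant, so $v\in N(f_4)$. Hence $Y=0$, a contradiction.
\end{proof}

Write $x=(y,z)\in N(f_4)^\perp\times N(f_4)$. With $\dagger$ denoting the pseudoinverse, put
\[
\Sigma(x):=\nabla_{yy}f(x)-\nabla_{yz}f(x)\,\big(\nabla_{zz}f(x)\big)^\dagger\,\nabla_{zy}f(x).
\]
If $N(f_4)=\{0\}$, then $\Sigma=\nabla^2f$.

\begin{theorem}[Quartic Convexification]\label{quartic}
Let $f$ be a quartic polynomial that is bounded below. Let $S=AA^T$ solve \eqref{LMI}, and let $\lambda>0$ be the least eigenvalue of $C(S)$ on $N(f_4)^\perp$.
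\begin{itemize}
\item[(a)] For every $L>0$, the function $\mu_f^A(\cdot,t)$ is convex on $B[0,L]$ whenever
\[
t>t_0:=\sqrt{\frac{6\max\{0,-\theta_L\}}{\lambda}},\qquad\mbox{where }\ \theta_L:=\min_{x\in B[0,L]}\lambda_{\min}(\Sigma(x)).
\]
\item[(b)] If $N(f_4)=\{0\}$, then for all large $t$ the function $\mu_f^A(\cdot,t)$ has exactly one stationary point in $\dR^n$. This point is its global minimizer, and the Hessian there is positive definite.
\end{itemize}
\end{theorem}
\begin{proof}
(a) For fixed $y$, the polynomial $f(y,\cdot)$ has degree at most three and is bounded below. So it has degree at most two. Its quadratic part is affine in $y$ and positive semidefinite for all $y$, and is therefore independent of $y$. Thus
\[
f(y,z)=g(y)+2z^Tq(y)+z^TQz,\qquad Q\succeq0 .
\]
Boundedness below also forces $q(y)$ to lie in the range of $Q$ for all $y$. So the columns of $\nabla_{zy}f$ lie in the range of $\nabla_{zz}f=2Q$. Only the $yy$ block of $C(S)$ is nonzero. By \eqref{quarticmu} and the Schur complement criterion, $\nabla_{xx}\mu_f^A(x,t)\succeq0$ if and only if $\Sigma(x)+\frac{t^2}{6}C(S)_{yy}\succeq0$. The latter holds on $B[0,L]$ for $t>t_0$.

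(b) The quadratic $\Delta_Sf$ has Hessian $C(S)\succ0$. After a translation, we may assume that its minimizer is $0$. The polynomials $x^T\nabla f(x)$ and $\frac{81}{64}f(\frac43x)$ have the same terms of degrees four and three, namely $4f_4+3f_3$. Since $f$ is bounded below, there is $K$ with $x^T\nabla f(x)\ge-K(1+|x|^2)$ for all $x$. By \eqref{quarticmu},
\[
x^T\nabla_x\mu_f^A(x,t)\ge\Big(\frac{\lambda t^2}{6}-2K\Big)|x|^2>0
\]
for $|x|\ge1$ and large $t$. So $\mu_f^A(\cdot,t)$ increases along rays outside the unit ball. It therefore attains its global minimum in that ball, and has no stationary point outside it. For large $t$, its Hessian is positive definite on the unit ball by \eqref{quarticmu}, and the conclusion follows.
\end{proof}

\begin{remark}\rm
If $C(I)\succ0$, then $N(f_4)=\{0\}$ and we may take $A=I$. For $\theta_L<0$, part (a) is then the bound of \cite[Theorem 2]{BK}. Part (b) adds information in that case too: convexity on a ball does not exclude stationary points elsewhere, and Step 1 of \cite[Algorithm 1]{BK} finds the initial point by solving the stationarity equation.
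\proofbox
\end{remark}

\subsection{Normal polynomials}

For a normal polynomial, a long and thin window can be used.

\begin{theorem}[Normal Convexification]\label{normal}
Let $f$ be a normal polynomial of degree $d\ge2$. There are an invertible matrix $A$ and $r,t_0>0$ such that, for all $t\ge t_0$, the function $\mu_f^A(\cdot,t)$ is strongly convex on $B[0,rt]$ and has a unique global minimizer over $\dR^n$, which lies in this ball.
\end{theorem}
\begin{proof}
Let $v$ minimize $f_d$ on the unit sphere. The polynomial $x\mapsto t^{-d}\mu_f^A(tx,t)$ has leading form $f_d$. As $A\to ve_1^T$ and $t\to\infty$, its coefficients tend to those of
\[
G(x):=\int f_d(x+u_1v)\,d\kappa(u)\ \ge\ f_d(v)\int|x+u_1v|^d\,d\kappa(u).
\]
Equality holds at $x=0$. The right-hand side is even and convex, with a positive definite Hessian at $0$. Hence $0$ is the only global minimizer of $G$, and $\nabla^2G\succ0$ on some ball $B[0,r]$.

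Every polynomial with leading form $f_d$ that is close enough to $G$ has a positive definite Hessian on $B[0,r]$. It also exceeds its value at $0$ whenever $|x|\ge r$. This follows from the positivity of $f_d$ outside a fixed large ball, and from uniform approximation inside that ball. It remains to fix an invertible $A$ close enough to $ve_1^T$ and to take $t_0$ large.
\end{proof}

\subsection{Counterexamples and comments on sharpness}

The first example shows that the change of coordinates cannot be omitted, and that the ball cannot be replaced by $\dR^n$.

\begin{example}\label{ex1}\rm
The quartic $f(x)=(x_1^2-4x_2^2)^2+x_2^4$ is normal. It has $\nabla^2f(0)=0$ and $C(I)={\rm diag}(-8,376)$. By \eqref{quarticmu}, there is no $t>0$ for which $\mu_f(\cdot,t)$ is convex near $0$. The same holds for isotropic Gaussian averages, whose Hessians at $0$ are positive multiples of $C(I)$. In contrast, $A={\rm diag}(2,1)$ gives $C(S)={\rm diag}(64,280)$, and Theorem~\ref{quartic} applies.

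No window makes $\mu_f^A(\cdot,t)$ convex on all of $\dR^2$. Indeed, averaging preserves the leading form, and the leading form of a convex polynomial is convex, whereas $\partial_1^2f(0,1)=-16$.
\proofbox
\end{example}

The next two examples show that, in higher degree, Theorem~\ref{main} cannot be stated with a window of fixed shape. Both polynomials are coercive, since $a^2-ab+b^2\ge(a^2+b^2)/2$.

\begin{example}\rm
Let $f(x)=x_1^6-x_1^3x_2^2+x_2^4$. For any invertible $A$,
\[
\partial_2^2\,\mu_f^A\big((x_1,0),t\big)=-2x_1^3+t^2\,(4S_{22}-2S_{11}x_1).
\]
At $x_1=2S_{22}/S_{11}$ this is negative for every $t$. So no multiple of $A$ convexifies $f$ on $B[0,L]$ when $L>2S_{22}/S_{11}$. The shape of the window must depend on $L$.
\proofbox
\end{example}

\begin{example}\rm
Let $f(x)=x_1^8-x_1^4x_2^2+x_2^4$. For any invertible $A$,
\[
\partial_2^2\,\mu_f^A(0,t)=4S_{22}\,t^2-2t^4\int(Au)_1^4\,d\kappa(u),
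\]
which is negative for large $t$. So the interval of values of $t$ in Theorem~\ref{main} cannot be replaced by a half-line, however small the ball is.
\proofbox
\end{example}

\section{Conclusion}
\label{sec:concl}

We have shown that every polynomial that is bounded below is convexified on any given ball by its Steklov function, once the linear coordinates are chosen appropriately. For quartic polynomials, the coordinates are obtained from linear matrix inequalities of size at most $n$, and the window size is given by a formula.

Two questions remain. In higher degree our proof gives no efficient way of finding the window, and no estimate of $\delta$. Also, our results concern the convexification step of the trajectory method. They do not guarantee that the trajectory ends at a global minimizer of $f$, which can fail by the examples in \cite{BK}. It would be useful to know whether the freedom in the choice of the window helps with that step as well.

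\end{document}
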